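\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{openqs}{Open Questions}
\newcommand{\C}{\mathbb C}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\inv}{^{-1}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Pseudospectra of Given Topology]{Explicit Bounds for the Smallest Matrix with a Pseudospectrum of Given Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, within a factor of $11$, the size of the smallest complex matrix that has an $\epsilon$-pseudospectrum (in the Euclidean norm) of a given topological type. For a planar set bounded by finitely many disjoint Jordan curves, with $b_0$ components and $b_1$ holes nested in any way, this size lies between $\max(b_0,1+\sqrt{b_1})$ and $6b_0+5\sqrt{b_1}+3$. We also show that a Jordan curve on which the resolvent norm is less than $1/\epsilon$ encloses no hole if it encloses one eigenvalue, and at most one hole if it encloses two, counted with multiplicity. With three eigenvalues of a large $N\times N$ matrix it can enclose $cN^2$ holes.
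\end{abstract}

\maketitle

\section{Introduction}

For small $\epsilon$, the $\epsilon$-pseudospectrum of a matrix is close to a union of disks, whose radii are described by Gong, Meyerson, Meza, Stoiciu and Ward \cite{GMMSW}. The same authors display a $5\times5$ matrix whose pseudospectrum, for larger $\epsilon$, is not simply connected. This raises the question of what an $N\times N$ matrix can produce before the disks appear. It is the analogue for pseudospectra of the first part of Hilbert's sixteenth problem.

We answer this question up to a constant factor in $N$. Every arrangement of $b_0$ components and $b_1$ holes, bounded by disjoint Jordan curves, occurs as a pseudospectrum, and the least possible size $N$ satisfies
\[ \max\bigl(b_0,\,1+\sqrt{b_1}\bigr)\le N\le 6b_0+5\sqrt{b_1}+3 . \]
So neither the nesting nor the distribution of the holes among the components matters by more than a factor of $11$. For example, $k$ components with $k$ holes each occur in size $11k+3$. The reason is that a single block of size $n+2$ can be shared by any number of blocks of size $6$, and can create any number of holes from $0$ to $n$ in each of them independently.

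Section \ref{sec:pseudo} contains the definitions, the earlier results, and the bound $b_1\le(N-1)^2$. In Section \ref{sec:lemn} we pass from rational matrix functions to matrices. The main result is Theorem \ref{thm:main}, proved in Section \ref{sec:main}. In that section we also show that $N\times N$ matrices produce $e^{\Theta(N\log N)}$ topological types, and that they can have $(N-3)^2/2$ holes. Section \ref{sec:few} treats an isolated group of eigenvalues: the largest number of holes is $0$ for one eigenvalue, $1$ for two, and of order $N^2$ for three (Theorem \ref{thm:few}). In Section \ref{sec:rank} we turn to finite rank operators, and prove that only linearly many holes can survive a doubling of $\epsilon$.

\section{Pseudospectra and Their Topology}\label{sec:pseudo}

\subsection{Definitions}

All matrix norms are induced by the Euclidean norm, and eigenvalues are counted with algebraic multiplicity. For $A\in\C^{N\times N}$, let $s_A(z)=\|(z-A)\inv\|\inv$ be the smallest singular value of $z-A$, so that
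\[ \sigma_\epsilon(A)=\{z\in\C: s_A(z)<\epsilon\}. \]
We recall from \cite[\S2]{TE} that every component of $\sigma_\epsilon(A)$ contains an eigenvalue, and that $\sigma_\epsilon(A_1\oplus A_2)=\sigma_\epsilon(A_1)\cup\sigma_\epsilon(A_2)$. Appending a $1\times1$ block equal to an eigenvalue changes no pseudospectrum. The Riemann sphere is denoted by $\Ch$.

\begin{defn}
A \emph{hole} of a bounded open set $G\subset\C$ is a bounded component of $\C\setminus G$. We write $b_0(G)$ and $b_1(G)$ for the numbers of components and of holes.
\end{defn}

\begin{defn}
A \emph{configuration} is a nonempty bounded open set $G\subset\C$ which is the interior of its closure, and whose boundary consists of finitely many disjoint Jordan curves. Two sets have the same \emph{type} if a homeomorphism of $\C$ maps one onto the other. We let $N(G)$ be the least $N$ such that $\sigma_\epsilon(A)$ has the type of $G$ for some $A\in\C^{N\times N}$ and some $\epsilon>0$.
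\end{defn}

By the Schoenflies theorem, the type of a configuration is determined by which of its boundary curves lie inside which.

\subsection{Earlier Results}

The matrix with a hole in \cite{GMMSW} belongs to a family introduced by Demmel \cite{Demmel}. Cornean, Garde, Jensen and Kn\"orr \cite{CGJK} give normal $N\times N$ matrices with $N-2$ holes, as well as non-normal matrices whose resolvent norm has a local minimum. Pal and Yakubovich \cite[Thm.~4.1]{PY} prove that pseudospectra of a nilpotent matrix can be fitted between the members of any finite, strictly nested sequence of bounded domains containing $0$. Their theorem controls neither the exact type nor the size of the matrix.

For lemniscates $\{|r|=1\}$ of scalar rational functions, every arrangement of ovals occurs, but the number of ovals is at most the degree of $r$; see Lerario and Lundberg \cite{LL}. To obtain $\sqrt{b_1}$ in place of $b_1$ we will need matrix-valued functions.

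\subsection{The Number of Holes}

A hole may be a single point. The following remark lets us ignore this.

\begin{lem}\label{lem:open}
Let $z_0,\dots,z_h$ lie in distinct components of $\Ch\setminus\sigma_\epsilon(A)$. If $\epsilon'<\epsilon$ is close enough to $\epsilon$, they lie in distinct components of $\Ch\setminus\sigma_{\epsilon'}(A)$.
\end{lem}

\begin{proof}
As $\epsilon'$ increases to $\epsilon$, the components of $\Ch\setminus\sigma_{\epsilon'}(A)$ containing $z_j$ form a decreasing family of compact connected sets. Their intersection is connected and misses $\sigma_\epsilon(A)$, so it contains no other $z_l$.
\end{proof}

The next bound is a routine consequence of Harnack's theorem \cite{GH}: an antiholomorphic involution of a compact Riemann surface of genus $g$ fixes at most $g+1$ circles. Real algebraic geometry was applied in a similar way to rectangular pseudospectra by Burke, Lewis and Overton \cite{BLO}.

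\begin{prop}\label{prop:harnack}
If $A\in\C^{N\times N}$, then $\sigma_\epsilon(A)$ has at most $(N-1)^2$ holes.
\end{prop}

\begin{proof}
Take $z_0=\infty$ and points $z_1,\dots,z_h$ in distinct holes, and choose $\epsilon'$ by Lemma \ref{lem:open}. Then the $z_j$ lie in distinct components $U_j$ of $\{s_A>\epsilon'\}\cup\{\infty\}$. Put
\[ P(z,w)=\det\bigl((w-A^*)(z-A)-\epsilon'^2\bigr). \]
The real function $P(z,\bar z)/(1+|z|^2)^N$ is continuous on $\Ch$, positive at $z_j$, and zero on $\partial U_j$. Subtracting a small multiple of $(1+zw)^N$ from $P$ makes this function negative on each $\partial U_j$ and leaves it positive at each $z_j$.

The polynomials of bidegree $(N,N)$ that are real for $w=\bar z$ are Zariski dense among all polynomials of this bidegree. After a further small perturbation we may therefore assume that $P=0$ is a nonsingular curve in $\Ch\times\Ch$. Its genus is $(N-1)^2$. The fixed set of $(z,w)\mapsto(\bar w,\bar z)$ on this curve cuts the sphere $\{w=\bar z\}$ into at least $h+2$ regions, so it consists of at least $h+1$ circles. Hence $h\le(N-1)^2$.
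\end{proof}

\section{Lemniscates of Rational Matrix Functions}\label{sec:lemn}

For a rational matrix function $\Phi$, not necessarily square, we set
\[ L(\Phi)=\{z:\|\Phi(z)\|>1\}, \]
where $\|\Phi\|=\infty$ at the poles. Note that $L(\Phi_1\oplus\Phi_2)=L(\Phi_1)\cup L(\Phi_2)$.

\subsection{From Functions to Matrices}

We say that a nonzero function $\Phi$ is \emph{admissible of size $N$} if, for each $j$, the entries of its $j$th column are written with a common monic denominator $\chi_j$ and with numerators of degree at most $\deg\chi_j-2$, where $\deg\chi_j\ge2$ and $\sum_j\deg\chi_j=N$. We let $Z$ be the set of zeros of the $\chi_j$. The following proposition comes from the standard companion realization of a transfer function.

\begin{prop}\label{prop:real}
Let $\Phi$ be admissible of size $N$. There are $A_M\in\C^{N\times N}$, $M\ge1$, with characteristic polynomial $\prod_j\chi_j$, such that $\Phi_M(z)=M^{-2}(z-A_M)\inv$ satisfies $\|\Phi_M\|\ge\|\Phi\|$, and $\|\Phi_M\|\to\|\Phi\|$ uniformly on compact subsets of $\Ch\setminus Z$ as $M\to\infty$.
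\end{prop}

\begin{proof}
Multiplying on the left by a constant unitary matrix and deleting zero rows, we may assume that $\Phi$ is $p\times q$ with rows linearly independent over $\C$. Let $T_j$ be the companion matrix of $\chi_j$ and $v_j$ the last coordinate vector, so that
\[ (z-T_j)\inv v_j=\chi_j(z)\inv\,(1,z,\dots,z^{\deg\chi_j-1})^T . \]
The $j$th column of $\Phi$ is $C_j(z-T_j)\inv v_j$ for a constant matrix $C_j$ with $C_jv_j=0$. With $T=\bigoplus T_j$, $B=\bigoplus v_j$ and $C=(C_1\ \cdots\ C_q)$, we get $\Phi(z)=C(z-T)\inv B$. Here $B$ is injective, $C$ is surjective, and $CB=0$. In a suitable basis of $\C^N$ we thus have $C=(I_p\ \ 0\ \ 0)$ and $B=(0\ \ 0\ \ I_q)^T$, and $\Phi$ is the upper right block of $(z-T)\inv$.

Write $T$ in this basis, and let $A_M=STS\inv$ with $S=\diag(MI_p,I,M\inv I_q)$. The upper right block of $\Phi_M$ is $\Phi$. Every other block is the corresponding block of $(z-T)\inv$ multiplied by a factor of at most $1/M$.
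\end{proof}

Observe that $L(\Phi_M)=\sigma_\epsilon(A_M)$ for $\epsilon=M^{-2}$. When we do not need the exact type, the decay at infinity can be dispensed with. The order of a pole of a column is the largest order among its entries, and the \emph{degree} of the column is its number of poles in $\Ch$, counted with order.

\begin{cor}\label{cor:local}
Let $\Phi$ be a nonzero rational matrix function with column degrees $d_j$. Let $K\ne\Ch$ be compact, and let $K_+,K_-\subset K$ be compact sets with $\|\Phi\|>1$ on $K_+$ and $\|\Phi\|<1$ on $K_-$. There are a M\"obius map $\tau$ with $\tau(K)\subset\C$, a matrix $A$ of size $\sum_j(d_j+2)$, and $\epsilon>0$, such that
\[ s_A<\epsilon\ \text{ on }\tau(K_+),\qquad s_A>\epsilon\ \text{ on }\tau(K_-). \]
The number of eigenvalues of $A$ in $\tau(K)$ is the sum, over the columns, of their numbers of poles in $K$.
\end{cor}

\begin{proof}
Let $\tau$ send to $\infty$ a point outside $K$ that is not a pole. For large $\mu$, the factor $\mu^2/(z-\mu)^2$ is uniformly close to $1$ on $\tau(K)$. Apply Proposition \ref{prop:real} to $\mu^2(z-\mu)^{-2}\,\Phi(\tau\inv(z))$.
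\end{proof}

\subsection{Stability of the Type}

Put $H=\Phi\Phi^*$. We call $\Phi$ \emph{regular} if at each point $z$ with $\|\Phi(z)\|=1$ there is a direction $e$ in the plane such that $u^*(\partial_eH)u>0$ for all unit vectors $u$ with $H(z)u=u$.

\begin{prop}\label{prop:stable}
If $\Phi$ is admissible of size $N$ and regular, and $Z\subset L(\Phi)$, then some $N\times N$ matrix has a pseudospectrum of the same type as $L(\Phi)$.
\end{prop}

\begin{proof}
The normalization in the proof of Proposition \ref{prop:real} preserves regularity, and so does bordering by zeros. After these changes, $H_M=\Phi_M\Phi_M^*$ tends to $H_\infty=H$, with its derivatives, locally uniformly off $Z$.

Let $\Sigma=\{\|\Phi\|=1\}$. The condition on $e$ is convex, and limits of top eigenvectors are top eigenvectors. A partition of unity therefore gives a smooth compactly supported vector field $X$, a compact neighborhood $K$ of $\Sigma$, and $c,M_0>0$ with the following property: $u^*(XH_M)u\ge c$ whenever $z\in K$, $M_0\le M\le\infty$, and $u$ is a unit eigenvector for the largest eigenvalue of $H_M(z)$. It follows that $\|\Phi\|$ and these $\|\Phi_M\|$ increase strictly along the flow $\gamma_s$ of $X$ inside $K$.

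Choose $\delta>0$ with $\gamma_s(\Sigma)\subset K$ for $|s|\le2\delta$. By monotonicity, $(z,s)\mapsto\gamma_s(z)$ embeds $\Sigma\times[-\delta,\delta]$ in the plane. The image $V$ of $\Sigma\times(-\delta,\delta)$ is open, by the intermediate value theorem. For large $M$ we have $\|\Phi_M\|<1$ on the compact set $\Ch\setminus(L(\Phi)\cup V)$, while $L(\Phi)\subset L(\Phi_M)$ for all $M$. So the two sets agree outside $V$. Inside $V$ they are given by $s>0$ and $s>g(z)$ respectively, where $g:\Sigma\to(-\delta,0]$ is continuous. The required homeomorphism is the identity outside $V$; on each flow segment it is piecewise linear in $s$, fixes $\pm\delta$, and sends $0$ to $g(z)$.
\end{proof}

\section{Realization Theorem}\label{sec:main}

The construction uses two scalar functions. For a disk $D=B(z_D,R)$, the function
\[ \phi_D(z)=\frac{R^2}{(z-z_D)^2} \]
has size $2$, and $L(\phi_D)=D$. A \emph{bead} with center $c\in\C$ and scale $\rho>0$ is the pair of disks $D=B(c-\rho,\sqrt2\rho)$ and $D'=B(c+\rho,\sqrt2\rho)$. To it we attach
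\[ \psi(z)=\Bigl(\frac{2w}{w^2-1}\Bigr)^2,\qquad w=\frac{z-c}{\rho}, \]
which has size $4$. From $|w^2-1|^2-4|w|^2=(|w+1|^2-2)(|w-1|^2-2)$ we obtain
\begin{equation}\label{eq:bead}
L(\psi)=(D\cup D')\setminus(\overline D\cap\overline{D'}).
\end{equation}
Moreover $\{|\psi|=1\}=\partial D\cup\partial D'$, and the gradient of $|\psi|$ is nonzero on this set except at the two points of $\partial D\cap\partial D'$.

Thus $L(\psi)\cup D$ is $D\cup D'$ slit along the arc $\partial D\cap D'$. If $\partial D$ is replaced by a curve that weaves across the slit, the slit breaks into holes. We now show that one extra column can do this for all the beads.

Fix $n\ge1$ and $a\in\C$, and consider the $m\times(m+1)$ functions
\begin{equation}\label{eq:theta}
\Theta=\bigl(\ \diag(\phi_1,\dots,\phi_m)\ \big|\ f\ \bigr).
\end{equation}
Here each $\phi_j$ is a positive multiple of some $\phi_{D_j}$, and $(z-a)^{n+2}f$ is a column of polynomials of degree at most $n$. Such a function is admissible of size $2m+n+2$. We call it \emph{smooth} if, wherever $\|\Theta\|=1$, the largest eigenvalue of $\Theta\Theta^*$ is simple and has nonzero gradient. We allow $m=0$, in which case $\|\Theta\|=0$.

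\begin{lem}\label{lem:notch}
Let $\Theta$ be smooth and of the form \eqref{eq:theta}. Let $D$ be a disk with $\|\Theta\|<1$ on $\overline D$, and suppose that $a\in L(\Theta)\cup D$. Let $J\subset\partial D$ be an open arc and $0\le h\le n$. Then for small $t>0$ there is a smooth function $\Theta_t$ of the form \eqref{eq:theta}, with $m+1$ rows, such that:
\begin{enumerate}
\item $L(\Theta_t)$ is obtained from $L(\Theta)\cup D$ by a perturbation of the boundary curves that tends to zero in $C^1$ as $t\to0$;
\item the component $\widetilde D$ that replaces $D$ has a boundary which meets $\partial D$ in exactly $2h$ points, transversally;
\item $\overline D\setminus\widetilde D$ consists of $h$ disjoint closed Jordan domains, called \emph{notches}, which tend to compact subarcs of $J$ as $t\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $H=\Theta\Theta^*$. Near $\overline D$ the matrix $I-H$ is positive definite, so
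\[ \omega=1+f^*(I-H)\inv f \]
is a smooth positive function there. Choose distinct points $z_1,\dots,z_h\in J$ and let
\[ F(z)=\Lambda\,\frac{(z-z_1)\cdots(z-z_h)}{(z-a)^{n+2}} . \]
On $\partial D$, the function $\omega|F/\Lambda|^2$ is nonnegative and has exactly $h$ zeros, each with positive second derivative. Fix $\Lambda$ so large that on $\partial D$ the function $\omega|F|^2-1$ has exactly $2h$ zeros, all simple, and is nonpositive exactly on $h$ compact subarcs of $J$. Define
\[ \Theta_t=\begin{pmatrix}\diag(\phi_1,\dots,\phi_m)&0&f\\ 0&\sqrt{1-t}\,\phi_D&\sqrt t\,F\end{pmatrix}. \]
Then
\[ \Theta_t\Theta_t^*=\begin{pmatrix}H&\sqrt t\,f\bar F\\ \sqrt t\,Ff^*&(1-t)|\phi_D|^2+t|F|^2\end{pmatrix}. \]

As $t\to0$, this tends to $H\oplus|\phi_D|^2$, with its derivatives, uniformly away from the poles. All the poles lie in $L(\Theta)\cup D$, and on a fixed neighborhood of them $\|\Theta_t\|\ge\max(\|\Theta\|,\sqrt{1-t}\,|\phi_D|)>1$ for small $t$. The largest eigenvalue of $H\oplus|\phi_D|^2$ is simple and has nonzero gradient wherever it equals $1$. The implicit function theorem now gives (1) and the smoothness of $\Theta_t$.

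Near $\partial D$, taking a Schur complement in $I-\Theta_t\Theta_t^*$ shows that $\|\Theta_t\|>1$ if and only if
\[ (1-t)|\phi_D|^2+t\,\omega|F|^2>1 . \]
In polar coordinates about $z_D$ we have $|\phi_D|^2=(R/r)^4$. So $\partial\widetilde D$ is a graph $r=r(t,\theta)$, smooth in $(t,\theta)$, with
\[ r(0,\theta)=R,\qquad \partial_tr(0,\theta)=\frac R4\,\bigl(\omega|F|^2-1\bigr)(z_D+Re^{i\theta}). \]
The quotient $(r(t,\cdot)-R)/t$ tends to $\partial_tr(0,\cdot)$ in $C^1$. By the choice of $\Lambda$, this proves (2) and (3).
\end{proof}

\begin{thm}\label{thm:main}
Let $G$ be any configuration, with $b_0$ components and $b_1$ holes. Then
\[ \max\bigl(b_0,\,1+\sqrt{b_1}\bigr)\le N(G)\le 6b_0+5\sqrt{b_1}+3 . \]
The right side is at most $11$ times the left side.
\end{thm}

\begin{proof}
\textbf{Lower Bound:} Each component contains an eigenvalue, and Proposition \ref{prop:harnack} gives $b_1\le(N(G)-1)^2$.

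\textbf{Upper Bound:} If $b_1=0$, a diagonal matrix of size $b_0$ will do. Otherwise put $n=\lceil\sqrt{6b_1}\,\rceil$. We build a function
\[ \Phi=\Theta\oplus\psi_1\oplus\dots\oplus\psi_m , \]
where $\Theta$ is smooth and has one row for each bead. The components of $G$ are treated one at a time, each one after all those that surround it. The point $a$ is the center of the first disk to which Lemma \ref{lem:notch} is applied.

\emph{Adding a component.} Suppose that $L(\Phi)$ has the type of the union of the components already treated, and that $\{\|\Phi\|=1\}=\partial L(\Phi)$. Let the next component have $h$ holes. Choose a small closed disk on which $\|\Phi\|<1$, in the complementary component of $L(\Phi)$ where the new component belongs. Write $h=h_1+\dots+h_k$, with $0\le h_l\le n$ and $k=\max(1,\lceil h/n\rceil)$.

Inside the small disk place $k$ beads $(D_l,D_l')$ with a common scale $\rho$ and centers $c+4l\rho$. We index their functions $\psi_l$ by $l=1,\dots,k$ as well. In the row
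\[ D_1,\ D_1',\ D_2,\ D_2',\ \dots,\ D_k,\ D_k' \]
consecutive circles cross transversally in two points, and nonconsecutive closed disks are disjoint. In particular, each lens $\overline{D_l}\cap\overline{D_l'}$ misses the other closed disks.

Append the $\psi_l$ to $\Phi$, and apply Lemma \ref{lem:notch} to $D_1,\dots,D_k$ in turn, with $J=\partial D_l\cap D_l'$ and $h_l$ notches. At each application we take $t$ so small that all the transversal crossings and all the disjointness relations obtained so far persist, including those of the earlier components. We also require the new notches to lie in $D_l'$. The row keeps its properties with $\widetilde D_l$ in place of $D_l$. Hence
\[ W=\bigcup_l\,(\widetilde D_l\cup D_l') \]
is a Jordan domain. The set $\overline{D_l}\setminus\widetilde D_l$ lies in $\overline{D_l}\cap D_l'$, so \eqref{eq:bead} gives
\[ L(\psi_l)\cup\widetilde D_l=(\widetilde D_l\cup D_l')\setminus(\overline{D_l}\setminus\widetilde D_l). \]
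The new part of $L(\Phi)$ is therefore $W$ with $h$ disjoint closed notches removed. This is a component with $h$ holes, in the required position.

\emph{Regularity.} A new point with $\|\Phi\|=1$ lies outside $L(\Phi)$ and on one of the curves $\partial\widetilde D_l$, $\partial D_l$, $\partial D_l'$. It is thus on $\partial W$ or on the boundary of a notch, so $\{\|\Phi\|=1\}=\partial L(\Phi)$ still holds. It is not in $\partial D_l\cap\partial D_l'$, since that set lies in $\widetilde D_l$. At such a point, either one summand of $\Phi$ has norm $1$, or exactly two do. In the second case these are $\Theta$ and some $\psi_l$, and their level curves cross transversally. Each summand of norm $1$ has a simple largest singular value with nonzero gradient, so there is a direction in which all these norms have positive derivative. Since $\Phi\Phi^*$ is block diagonal, $\Phi$ is regular.

\emph{The size.} At the end, $L(\Phi)$ has the type of $G$. Every point of $Z$ is a pole of some $\phi_j$ or $\psi_j$, so $Z\subset L(\Phi)$. There are $m\le b_0+b_1/n$ beads, and $\Phi$ is admissible of size
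\[ 6m+n+2\le 6b_0+2\sqrt{6b_1}+3\le 6b_0+5\sqrt{b_1}+3 . \]
Proposition \ref{prop:stable} completes the proof.
\end{proof}

{\bf Special Cases:}

\begin{enumerate}
\item Nested components, and the number of types.

Take $k$ components, each lying in a hole of the previous one, and give each of them any number of holes from $1$ to $k$. This yields $k^k$ different types, all of which occur in size $11k+3$.

Conversely, the type of a configuration with $N(G)\le N$ is determined by two data. One is the nesting of the boundary curves that remain after the simply connected holes are filled. There are at most $2N$ such curves, hence $e^{O(N)}$ possibilities. The other is the number of filled holes in each component, for which there are at most $N^{2N}$ possibilities.

So $N\times N$ matrices produce $e^{\Theta(N\log N)}$ types of configurations. For real plane algebraic curves of degree $d$, the corresponding number is $e^{\Theta(d^2)}$ \cite{OK}.

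\item As many holes as possible.

If the type is not prescribed, we can come within a factor of $2+o(1)$ of Proposition \ref{prop:harnack}. The example below is a rational counterpart of Wilmshurst's harmonic polynomials with many zeros \cite{Wilmshurst}. It is assembled on widely separated scales, as in Viro's patchworking \cite{Viro}.
\end{enumerate}

\begin{prop}\label{prop:many}
For every $N\ge3$, some $N\times N$ matrix has a pseudospectrum with at least $(N-3)^2/2$ holes.
\end{prop}

\begin{proof}
Let $n\in\{N-3,N-2\}$ be odd. For $1\le j\le n-1$ put $\ell_j=(1+z/\rho^{2j-1})^2$, and let $e_j=1$ if $j<n/2$ and $e_j=-1$ otherwise. Define
\[ p=z\prod_{e_j=(-1)^j}\ell_j^{e_j},\qquad q=\prod_{e_j\ne(-1)^j}\ell_j^{e_j}. \]
Then $pq=z\prod\ell_j^{e_j}$ and $p/q=z\prod\ell_j^{(-1)^j}$.

Fix $0\le\nu\le n-1$, put $z=\rho^{2\nu}\xi$, and let $\rho\to\infty$. We have $\ell_j\to1$ for $j>\nu$ and $\ell_j\sim\rho^{4(\nu-j)+2}\xi^2$ for $j\le\nu$. Since $2\nu+\sum_{j\le\nu}(-1)^j(4(\nu-j)+2)=0$, dividing $p$ and $q$ by the same power of $\rho$ gives the locally uniform limits $\xi^\alpha$ and $\xi^\beta$ on $\C\setminus\{0\}$, where
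\[ \alpha-\beta=(-1)^\nu,\qquad \alpha+\beta=1+2\min(\nu,n-1-\nu). \]
The map $\xi^\alpha-\bar\xi^\beta$ vanishes at the $(\alpha+\beta)$th roots of unity, with Jacobian $\alpha^2-\beta^2\ne0$. Summing over $\nu$, we find that for large $\rho$ the function $p-\bar q$ has at least $(n^2+1)/2$ isolated zeros.

Surround these zeros by small disjoint closed disks without poles, with $|p-\bar q|^2\ge2c>0$ on their boundaries. The column $F=(\delta p,\ \delta q,\ 1-\delta^2pq)^T$ satisfies
\[ \|F\|^2=1+\delta^2|p-\bar q|^2+\delta^4|pq|^2 . \]
For small $\delta>0$, the function $\Phi=F/\sqrt{1+c\delta^2}$ has norm greater than $1$ on the circles and less than $1$ at their centers. It has $(n-1)/2$ double poles and a simple pole at $\infty$, so its degree is $n$. Corollary \ref{cor:local}, with $K$ the union of the disks, gives a matrix of size $n+2\le N$ with a hole inside the image of each disk.
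\end{proof}

\section{Pseudospectra Around Few Eigenvalues}\label{sec:few}

One might expect a local form of Proposition \ref{prop:harnack}, in which the holes of one part of the pseudospectrum are controlled by the eigenvalues in that part. This is true for one and two eigenvalues, and it fails for three. The positive part rests on a local substitute for B\'ezout's theorem. For $k=1$ it is a matrix analogue of Solynin's hyperbolic convexity theorem \cite{Solynin}.

\begin{prop}\label{prop:bezout}
Let $\Omega$ be a bounded Jordan domain that contains $k$ eigenvalues of $A$, and suppose that $s_A>\epsilon$ on $\partial\Omega$. Then every hyperbolic geodesic of $\Omega$ contains at most $2k$ points where $s_A=\epsilon$.
\end{prop}

\begin{proof}
The geodesic is the image of $(-1,1)$ under a conformal map $g$ of the unit disk onto $\Omega$, and $g$ extends to a homeomorphism of the closures. For $0\le s\le\epsilon$, consider the holomorphic function
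\[ P_s(\zeta)=\det\bigl((g(\bar\zeta)-A)^*(g(\zeta)-A)-s^2\bigr). \]
For $|\zeta|=1$ both factors have smallest singular value greater than $\epsilon$, so $P_s(\zeta)\ne0$. Hence $P_\epsilon$ has as many zeros in the disk as $P_0$, namely $2k$. Every real $\zeta$ with $s_A(g(\zeta))=\epsilon$ is one of them.
\end{proof}

\begin{thm}\label{thm:few}
Consider a Jordan curve $\Gamma\subset\C$ on which $s_A>\epsilon$, enclosing exactly $k$ eigenvalues of $A\in\C^{N\times N}$.
\begin{enumerate}
\item If $k=1$, then no hole of $\sigma_\epsilon(A)$ lies inside $\Gamma$.
\item If $k=2$, then at most one hole lies inside $\Gamma$, and one is possible.
\item There is an absolute constant $c>0$ such that, for all large $N$, one can choose $A$, $\epsilon$ and $\Gamma$ with $k=3$ and at least $cN^2$ holes inside $\Gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{One or two eigenvalues:} Suppose that $h\in\{1,2\}$ distinct holes lie inside $\Gamma$, and pick a point in each. Apply Lemma \ref{lem:open} to these points and a point of $\Gamma$ to obtain $\epsilon'<\epsilon$. A geodesic through the $h$ points is cut by them into $h+1$ arcs. Each arc meets $\sigma_{\epsilon'}(A)$ and has $s_A>\epsilon'$ at both ends, so it contains two points where $s_A=\epsilon'$. Proposition \ref{prop:bezout} gives $h\le k-1$.

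The function $3z/(z^2-1)$ has modulus greater than $1$ on the unit circle, and less than $1$ at $0$ and on $|z|=4$. By Corollary \ref{cor:local}, one hole is possible for $k=2$.

\textbf{Three eigenvalues:} We again open holes along a slit, but now the slit bends at $n$ different scales. Put $\lambda=e^{3\pi i/4}$ and
\[ \kappa(z)=\frac{z}{(z-\lambda)^2},\qquad E(z)=\sum_{j=1}^n\kappa(z/\rho^j),\qquad p(z)=z\bigl(1+\beta E(z)\bigr), \]
where $\rho\ge2$ and $\beta>0$ will be absolute constants. For $R\ge\rho^n$ let
\[ \Delta=\{1<|z|<2R,\ |\arg z-3\pi/4|<\pi/8\}. \]
If $z\notin\Delta$, every $z/\rho^j$ is at distance at least $\sin(\pi/8)$ from $\lambda$. At such points $w$ we have $|\kappa(w)|+|w\kappa'(w)|=O(\min(|w|,|w|\inv))$. So $|E|+|zE'|$ is bounded outside $\Delta$ by an absolute constant. The number $\eta=\frac12\Im\kappa(1)$ is positive, and we fix $\rho$ so large that, for every $n$,
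\[ \Im E(\rho^j)-\Im E(\rho^{j+1/2})\ge\eta\qquad(1\le j\le n). \]

For small $\beta$ we have $|\arg(1+\beta E)|<\pi/8$ outside $\Delta$. Also, for each $r>0$, the function $\arg p(re^{i\theta})$ is strictly increasing on $|\theta|\le\pi/4$. Its zero $\vartheta(r)$ is continuous in $r$ and equals $-\beta\Im E(r)+O(\beta^2)$, uniformly in $r$ and $n$. Fix $\beta$ so small that all this holds and that $\vartheta$ varies by at least $\beta\eta/2$ on each interval $[\rho^j,\rho^{j+1/2}]$.

Then $\sin n\vartheta(r)$ changes sign at least $n(n\beta\eta/(2\pi)-1)$ times. For large $n$ we thus find radii $r_0<r_1<\dots<r_{2h}$, with $h\ge c_1n^2$ and $c_1>0$ absolute, such that the points $z_l=r_le^{i\vartheta(r_l)}$ satisfy $(-1)^l\Im z_l^n<0$. Choose $R$ so large that
\[ q(z)=z^n\Bigl(1-\frac{z}{\lambda R}\Bigr)^{-n} \]
also satisfies $(-1)^l\Im q(z_l)<0$. For small $t>0$ define
\[ p_t=p\,(1+tq),\qquad \Phi=\frac{p_t-i}{p_t+i}\ \oplus\ \frac{p^2+i}{p^2-i}. \]
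We have $\|\Phi\|>1$ where $\Im p_t<0$ or $\Im p^2>0$, and $\|\Phi\|<1$ where both inequalities are strictly reversed.

Let $K_+$ be the ladder formed by the segments $\{\arg z=\pm\pi/4,\ r_0\le|z|\le r_{2h}\}$ and the arcs $\{|z|=r_l,\ |\arg z|\le\pi/4\}$ with $l$ even. On the part of $K_+$ where $\arg z>\vartheta(|z|)$ we have $0<\arg p<3\pi/8$, so $\Im p^2>0$. On the remaining compact part, $\Im p<0$ except at the points $z_l$, where $p>0$ and $\Im(pq)<0$. For small $t$ it follows that $\Im p_t<0$ on this part. Hence $\|\Phi\|>1$ on $K_+$.

For odd $l$ we have $\Im p_t(z_l)>0$. Decreasing the argument of $z_l$ slightly keeps this inequality and makes $\Im p^2<0$. So each of the $h$ cells of the ladder contains a point with $\|\Phi\|<1$.

For small $t$, both $p$ and $p_t$ map $\partial\Delta$ into the open second quadrant, so $\|\Phi\|<1$ on $\partial\Delta$. Each of them has just one pole in $K=\Ch\setminus\Delta$, a simple one at $\infty$. By the argument principle, each takes every value outside that quadrant exactly once in $K$. The columns of $\Phi$ therefore have three poles in $K$ in total, given by $p_t=-i$ and $p=\pm e^{i\pi/4}$. Their degrees are at most $3n+1$ and $4n+2$.

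Apply Corollary \ref{cor:local}, with $K_-$ consisting of $\partial\Delta$ and the $h$ points just found. We obtain a matrix of size at most $7n+7$ for which $\Gamma=\tau(\partial\Delta)$ encloses three eigenvalues and at least $h$ holes. Finally take $n=\lfloor N/7\rfloor-1$, and append distant $1\times1$ blocks to reach size $N$.
\end{proof}

\section{Finite Rank Operators}\label{sec:rank}

Let $A$ be an operator of rank $m$ on an infinite dimensional Hilbert space. The sum of the ranges of $A$ and $A^*$ reduces $A$, and $A$ vanishes on its orthogonal complement. So $A$ has the same pseudospectra as a matrix of size $2m+1$. Conversely, an $N\times N$ matrix can be translated to have the eigenvalue $0$, and then extended by zero without changing its pseudospectra. The least rank that realizes the type of a configuration $G$ thus lies between $(N(G)-1)/2$ and $N(G)-1$, and Theorem \ref{thm:main} applies.

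Our last result shows that when there are quadratically many holes, most of them disappear after a very small increase of $\epsilon$. For a hole $D$ of $\sigma_\epsilon(A)$, let $\epsilon_D=\max_Ds_A$. This is the level above which $D$ is completely filled.

\begin{thm}\label{thm:blaschke}
Let $A$ be a matrix or a finite rank Hilbert space operator, with minimal polynomial of degree $d$. For every $\epsilon>0$,
\[ \sum_D\frac{\epsilon_D-\epsilon}{\epsilon_D+\epsilon}\le d-1 , \]
where the sum is over the holes of $\sigma_\epsilon(A)$. In particular, the number of holes not contained in $\sigma_{2\epsilon}(A)$ is at most $3(N-1)$ for an $N\times N$ matrix, and at most $3m$ for an operator of rank $m$.
\end{thm}

\begin{proof}
We use standard potential theory \cite{Ransford}, with Riesz measures normalized so that $\log|z|$ has mass $1$. Let $\chi$ be the minimal polynomial. Then $\chi(z)(z-A)\inv$ is an operator polynomial with leading term $z^{d-1}I$, so the logarithm of its norm is subharmonic on $\C$ with total mass $d-1$. Off the spectrum it differs from $u=\log(\epsilon/s_A)$ by a harmonic function. It suffices to show that $u$ has mass at least $(1-r)/(1+r)$ in each hole $D$ with $r=\epsilon/\epsilon_D<1$.

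Choose $z_0\in D$ with $s_A(z_0)=\epsilon_D$, and let $U\subset D$ be the component of $\{u<0\}$ containing $z_0$. Since $u$ is a barrier on $U$, the Green function $g$ of $U$ with pole $z_0$ tends to $0$ at $\partial U$. For unit vectors $x,y$, the function $f=\epsilon\langle(z-A)\inv x,y\rangle$ maps $U$ into the unit disk, and $|f(z_0)|\le r$. The maximum principle gives
\[ \left|\frac{f-f(z_0)}{1-\overline{f(z_0)}f}\right|\le e^{-g},\qquad\text{and hence}\qquad |f|\le\frac{r+e^{-g}}{1+re^{-g}} . \]
Taking the supremum over $x,y$, we get $u\le-\frac{1-r}{1+r}\,g+O(g^2)$. So for any $0<c<(1-r)/(1+r)$ we have $u\le-cg$ near $\partial U$.

Subharmonic functions that agree off a compact subset of $U$ have the same mass in $U$. Thus $\max(u,-cg)$ has mass $c$, while $\max(u,-cg-\delta)$ has the same mass as $u$ for every $\delta>0$. As $\delta\to0$ the second function tends uniformly to the first, and the mass of an open set is lower semicontinuous. The mass of $u$ in $U$ is therefore at least $c$.

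The last assertion follows because $\epsilon_D\ge2\epsilon$ gives a term of at least $1/3$, and $d\le N$ or $d\le m+1$, respectively.
\end{proof}

For $N\ge3$, the bound $N-1$ on the sum cannot be lowered below $N-2$. To see this, apply Proposition \ref{prop:real} to $\Lambda(z^{N-2}-1)/z^N$ with $\Lambda$ large. For large $M$ the $N-2$ zeros lie in distinct holes, and $\epsilon_D/\epsilon\to\infty$ for each of them.

\begin{openqs}
Theorem \ref{thm:main} does not give the exact value of $N(G)$. Even for the largest number of holes of an $N\times N$ matrix, Propositions \ref{prop:harnack} and \ref{prop:many} leave the coefficient of $N^2$ between $1/2$ and $1$. Is it $1/2$?

Our matrices are very far from normal, and we have no useful bound on the ratio $\|A\|/\epsilon$. It would be interesting to know how many holes are possible when this ratio is at most polynomial in $N$, or when $A$ is bidiagonal, as in \cite[\S5]{GMMSW}.
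\end{openqs}

\end{document}
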